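# Blind Flights of the Stochastic Bouncy Particle Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Bouncy Particle Sampler replaces a guaranteed thinning bound by a regression estimate plus $k$ predictive standard deviations. We ask how $k$ must grow with the ratio $N/n$ of dataset size to mini-batch size, in fixed dimension $d\ge2$ and without velocity refreshments. For regular parametric models with $k$ and $n$ fixed, we prove that the samples do not concentrate as $N\to\infty$. For Gaussian gradient noise of known constant covariance, potentials with bounded Hessian, and $k$ at most logarithmic in $N/n$, we find the exact threshold: the rescaled sampler converges to a Langevin diffusion for the target if and only if $(N/n)e^{-k^2}\to0$. Second moments have their own threshold, at twice the value of $k^2$. The failure comes from rare long flights during which no data are read, and it can occur while the rate of bound violations tends to zero. In the Gaussian model, a floor on the proposal intensity removes both thresholds on finite diffusion horizons.

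## 1 Introduction

The Bouncy Particle Sampler (Peters & de With, 2012; Bouchard-Côté et al., 2018) and the Zig-Zag sampler (Bierkens et al., 2019) keep their target when gradients are computed from mini-batches. Simulating them exactly requires an upper bound on the noisy gradient, and a useful bound is often unavailable.

The Stochastic Bouncy Particle Sampler (SBPS) of Pakman et al. (2017) learns the bound instead. It regresses recent directional derivatives on time and adds $k$ predictive standard deviations. Pakman et al. found $k\in[3,5]$ adequate in their logistic regression example, and proposed the frequency of bound violations as a check on the bias.

The method is intended for large datasets, so it is natural to ask what it samples as the dataset grows. Existing error bounds do not answer this, because they do not cover an intensity that depends on the sampler's own past noise. That dependence turns out to be decisive. One misleading mini-batch can drive the learned bound to zero, and while the bound is zero no new mini-batch arrives to correct it.

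We make three contributions. First, for real mini-batches from a regular model, we show that SBPS with fixed $k$ and $n$ does not concentrate at the true parameter. Second, for Gaussian noise of known constant covariance, we locate a sharp transition at $k\approx\sqrt{\log(N/n)}$, compute the limit at the transition, and find a second transition for the second moment at $k\approx\sqrt{2\log(N/n)}$. Third, in the same Gaussian model, we show that a one-line change gives the correct diffusion limit when $k$ grows arbitrarily slowly. Our convergence statements concern finite horizons on the diffusion time scale. Our failure statements for time averages hold for arbitrarily long runs.

Section 2 recalls the algorithm, Section 3 treats fixed $k$, Section 4 gives the thresholds, and Section 5 the repair. Section 6 discusses related works and Section 7 gives orders of magnitude. Proofs are in the Supplementary Material.

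## 2 The Stochastic Bouncy Particle Sampler

The target is $p(w)\propto e^{-U(w)}$ on $\mathbb R^d$, with $d\ge2$ fixed. The particle has a unit velocity $v$. A mini-batch supplies an unbiased gradient $\nabla\tilde U$, the projection $\tilde G=v\cdot\nabla\tilde U$, and a standard error $c_t$ for $\tilde G$. We write $R_gv=v-2(v\cdot g)g/|g|^2$, and call the straight segment between two bounces a *flight*.

The sampler keeps a list $(t_i,\tilde G_i,c_i)$, $i=1,\dots,m$, with time measured from the last bounce. It fits a line to this list, with a flat prior on the intercept and a $\mathcal N(\mu,\sigma^2)$ prior on the slope. Let $\bar t$ and $\bar G$ be the means with weights $c_i^{-2}$, and put $V=(\sum_i c_i^{-2})^{-1}$ and $Q=\sum_i(t_i-\bar t)^2/c_i^2$. The upper edge of the predictive band is

$$\gamma(t)=\bar G+\hat\beta_1(t-\bar t)+k\sqrt{c_m^2+V+\frac{\sigma^2(t-\bar t)^2}{1+\sigma^2Q}},\qquad \hat\beta_1=\frac{\mu+\sigma^2\sum_i(t_i-\bar t)\tilde G_i/c_i^2}{1+\sigma^2Q}.\tag{1}$$

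> **Algorithm 1: SBPS** (Pakman et al., 2017, Section 4). Repeat:
> 1. Move along $v$ until the next arrival of a Poisson process with intensity $\lambda(t)=[\gamma(t)]_+$.
> 2. Draw a fresh mini-batch and compute $\tilde G$ and $c_t$.
> 3. With probability $\min(1,[\tilde G]_+/\lambda(t))$, bounce: set $v\leftarrow R_{\nabla\tilde U}v$ and replace the list by the single entry $(0,-\tilde G,c_t)$. Otherwise append $(t,\tilde G,c_t)$ to the list.

We allow $\mu$ and $\sigma$ to be updated from the past at each bounce. We use the curve (1) itself rather than a piecewise linear interpolation. As in the original pseudocode, there are no velocity refreshments. We also omit the optional preconditioning, slope clipping and auxiliary observations.

From a bounce until the next proposal, (1) reads

$$\gamma(t)=-\tilde G+\mu t+k\sqrt{2c_1^2+\sigma^2t^2}.\tag{2}$$

We call the bounce **blind** if $\tilde G>\sqrt2\,k\,c_1$. The intensity is then zero, and the particle reads no data until the terms in $t$ make (2) positive.

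We describe the output through the expected time average

$$\nu_T(A)=\frac1T\,E\int_0^T\mathbf 1\{w_t\in A\}\,dt .$$

## 3 Fixed Bands and Big Data

Consider i.i.d. data $x_1,\dots,x_N$, a prior with $C^1$ log-density, and $\psi(x,w)=-\nabla_w\log p(x|w)$. Mini-batches of size $n$ are drawn without replacement. As in Pakman et al., $c_t^2$ is $\frac{N^2}{n}(1-\frac nN)$ times the sample variance of $v\cdot\psi$ in the batch. We replace $c_t$ by $\max(c_t,1)$ to avoid division by zero.

Call the model *regular at* $w_*$ if:

- $\psi$ is jointly continuous;
- $\psi(x,w_*)$ has mean zero and nonsingular covariance;
- the supremum of $|\psi(x,w)|$ over some neighbourhood of $w_*$ is integrable.

Logistic regression with nondegenerate Gaussian covariates is an example.

**Theorem 1:** *Let the model be regular at $w_*$. Fix $n\ge2$ and $k>0$, and suppose $|\mu|,\sigma\le KN$ for a constant $K$. There is a constant $C$ such that, for almost every data sequence, all large $N$, and every starting state,*

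$$\nu_T\big(|w-w_*|\le r\big)\le Cr\qquad\text{for all } r>0,\ T\ge1 .$$

See Supp. Material A for the proof. The condition on the slope prior is the natural one, since the curvature of $U$ is of order $N$. Whenever the posterior concentrates at $w_*$, its total variation distance from $\nu_T$ therefore tends to one, however long the run.

## 4 Thresholds for the Band Width

### 4.1 Gaussian Noise

To find sharp constants we adopt the Gaussian noise assumption behind the regression. In coordinates magnified by $\sqrt N$, where the posterior has width of order one, the mini-batch gradient has covariance $(N/n-1)\Sigma$. Here $\Sigma$ is the covariance of a single-observation gradient. From now on we assume

$$\nabla\tilde U=\nabla U+c\,\xi,\qquad \xi\sim\mathcal N(0,\Sigma),\qquad c_t=c\,s(v),\qquad s(v)=\sqrt{v^T\Sigma v},\tag{3}$$

with independent noise at each proposal and $c^2=N/n-1\to\infty$.

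The matrix $\Sigma\succ0$ and the potential $U\in C^2$ are fixed, and $\nabla^2U$ is bounded. We take $|\mu|,\sigma\le K$ and $1\le k\le\log c$. The run starts from fixed $w_0,v_0$ with the list $(0,0,c\,s(v_0))$.

The reference process is a Langevin diffusion. Let $dv$ be the uniform probability measure on the sphere, and let $\chi$ be a bounded solution of

$$E\big[[v\cdot\xi]_+\big(\chi(R_\xi v)-\chi(v)\big)\big]=-v .$$

Supp. Material B shows that $\chi$ exists and that $D=\int\chi(v)v^Tdv$ is symmetric and positive definite. Hence the diffusion

$$dW_t=-D\nabla U(W_t)\,dt+\sqrt{2D}\,dZ_t,\qquad W_0=w_0,\tag{4}$$

driven by a standard Brownian motion $Z$, leaves $p$ invariant. Define

$$\theta=c^2e^{-k^2},\qquad \bar s=\int s(v)\,dv .$$

Convergence of paths is in law, for the topology of uniform convergence on bounded intervals.

**Theorem 2:** *Under the assumptions of this section:*

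*(a) The path $(w_{ct})_{t\ge0}$ converges to (4) if and only if $\theta\to0$.*

*(b) Suppose $\theta\to\theta_0\in(0,\infty)$, and let $c\mathcal T_c$ be the time of the first blind bounce. Then $\big((w_{c(t\wedge\mathcal T_c)})_t,\mathcal T_c\big)$ converges to $\big((W_{t\wedge\mathcal T})_t,\mathcal T\big)$, where $\mathcal T$ is independent of $W$ and exponential with rate*

$$\frac{\bar s\,\theta_0}{2\sqrt\pi}.$$

*For every sequence $a_c\to0$, the flight after this bounce is longer than $a_c\,c/k$ with probability tending to one.*

The threshold has a simple explanation. One unit of diffusion time uses about $k\bar s\,c^2$ mini-batches, and each exceeds $\sqrt2k$ standard errors with probability about $e^{-k^2}/(2\sqrt\pi k)$. The work in the proof is to show that nothing else matters. Ordinary bound violations are far more frequent than blind bounces, but their effects cancel.

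### 4.2 Bias in Time Averages

**Theorem 3:** *Under the same assumptions, let $k^2/\log c^2\to\alpha\in[0,\infty]$.*

*(a) If $\alpha<1$, then $\sup_{T\ge c}\nu_T(|w|\le r)\to0$ for every $r$.*

*(b) If $\alpha<2$, then $\inf_{T\ge2c}\int|w|^2d\nu_T\to\infty$.*

*(c) If $\alpha>2$, then for every fixed $t_0>0$,*

$$\int|w|^2\,d\nu_{ct_0}\to\frac1{t_0}\int_0^{t_0}E|W_t|^2dt.\tag{5}$$

For $1<\alpha<2$, a typical run of fixed diffusion length is correct, yet the expected second moment diverges. Neither threshold depends on the target, the dimension, the noise covariance or the slope prior.

### 4.3 The Violation Rate

A small violation rate does not rule out these failures, even when the linear model is exact and its slope is known.

**Proposition 1:** *In (3), let $U=|w|^2/2$, $\Sigma=I$, $\mu=1$, $\sigma=0$ and $w_0=0$. For all $i$ and $c$, the probability that the $i$th proposal has $\tilde G>\lambda$ is at most $e^{-k^2/2+Ck}$, where $C$ depends only on $d$.*

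The leading exponent is the nominal one for a band of $k$ standard deviations. For $0<\alpha<1$ the violation probability thus tends to zero polynomially in $N/n$, while the total variation error tends to one. Violations are counted at proposals, and a blind stretch contains none.

## 5 SBPS with a Floor

Replace the intensity in Algorithm 1 by

$$\lambda(t)=\max\big(\gamma(t),\,c_m\big),\tag{6}$$

where $c_m$ is the most recent standard error. This needs no additional information about the model.

**Theorem 4:** *Under the assumptions of Section 4.1, use the intensity (6).*

*(a) If $k\to\infty$, however slowly, then $(w_{ct})$ converges to (4).*

*(b) If $k$ is fixed, then $(w_{ct})$ converges to the solution of*

$$dW_t=-B_k\nabla U(W_t)\,dt+\sqrt{2A_k}\,dZ_t,\qquad W_0=w_0.$$

*The matrices $A_k,B_k$ depend only on $k$ and $\Sigma$. Both equal $D+O(e^{-\delta k^2})$ for some $\delta=\delta(\Sigma)>0$.*

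*In both cases (5) holds with the corresponding limit $W$.*

When $\Sigma=I$, rotation invariance makes $A_k$ and $B_k$ scalars, which are positive for large $k$. The limiting bias is then a change of temperature that does not depend on the target. Multiplying the noisy gradients by $A_k/B_k$ removes it at fixed $k$.

## 6 Related Works

**Scaling Limits:** The closest precedent for (4) is Agrawal et al. (2024), who obtain an Ornstein–Uhlenbeck limit for the exactly simulated Zig-Zag process with subsampling. See Bierkens (2026) for a survey. In that setting the bound is valid and has no effect on the law of the path.

**Bias Bounds:** Huggins & Zou (2017) and Pakman et al. (2017, Supp. B) bound the Wasserstein error caused by a perturbed intensity. They treat the intensity as a function of the current state. The bound of Pakman et al. also rests on assumed constants whose dependence on $N$ is not tracked, so our results do not contradict it. Bertazzi et al. (2022) and Fearnhead et al. (2024) bound the error of time discretizations. The latter also report that SBPS needs large mini-batches and sometimes fails to converge from the tails.

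**Other Samplers:** Goan et al. (2023) and Riccius et al. (2026) construct adaptive approximate bounds by other rules. Chen et al. (2026) prove high-accuracy guarantees under light-tailed gradient noise for a different algorithm. We know of no earlier limit theorem for a thinning bound learned from the noisy gradients it is used to thin.

**Techniques:** Our corrector argument follows the martingale method of Papanicolaou et al. (1977). Computing the drift from a likelihood ratio follows Lebowitz & Rost (1994). The need for logarithmically growing confidence levels when sampling depends on an estimate is familiar from bandit problems (Lai & Robbins, 1985).

## 7 Examples

The table evaluates the asymptotic formulas; it does not report simulations. Here $\bar\Phi$ is the standard normal tail. The last two columns give exponential orders only.

| $k$ | Nominal violation rate $\bar\Phi(k)$ | Mini-batches per blind bounce, $1/\bar\Phi(\sqrt2k)$ | Critical $N/n$ for paths, $e^{k^2}$ | Critical $N/n$ for second moments, $e^{k^2/2}$ |
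|---|---|---|---|---|
| 3 | $1.3\times10^{-3}$ | $9\times10^{4}$ | $8\times10^3$ | $90$ |
| 4 | $3.2\times10^{-5}$ | $1.3\times10^{8}$ | $9\times10^6$ | $3\times10^3$ |
| 5 | $2.9\times10^{-7}$ | $1.3\times10^{12}$ | $7\times10^{10}$ | $3\times10^5$ |

The main experiments of Pakman et al. have $k=3$ and $N/n<17$, so $\theta<0.002$. This is consistent with the good behaviour they report. With $k=3$, $n=100$ and $N=10^7$, the formula gives about one blind bounce per epoch.

## 8 Conclusions

The band width of SBPS cannot be chosen independently of the dataset size. Under Gaussian noise, the transitions occur at $k^2\approx\log(N/n)$ for paths and $k^2\approx2\log(N/n)$ for second moments, and a floor on the intensity removes both on finite diffusion horizons. Our positive results use the symmetry of the noise to cancel a leading drift, so we do not claim that the floor suffices for skewed mini-batch noise.

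---

# Supplementary Material

Constants $C,\delta>0$ may change from line to line. From Section B on, they do not depend on $c$, $k$, $T$ or the floor parameter $\eta$. The notation $\tilde O$ hides powers of $\log c$. A probability is *negligible* if it is $O(c^{-j})$ for every $j$.

## A Fixed Bands

### A.1 Two Inequalities

Cauchy–Schwarz and $\sigma^2\sqrt Q/(1+\sigma^2Q)\le\sigma/2$ give, for $t\ge t_m$,

$$\Big|\gamma(t)-\bar G-k\sqrt{c_m^2+V}\Big|\le t\Big(|\mu|+k\sigma+\frac\sigma2\Big(\sum_i\tilde G_i^2/c_i^2\Big)^{1/2}\Big).\tag{A.1}$$

For fixed parameters and bounded time, the intensity after $i$ proposals is therefore almost surely $O(\sqrt{i\log i})$ in both of our settings. The reciprocals are not summable, so the sampler does not explode.

For $y\ge0$ and $\ell>0$ we also have

$$\min(y,1)\min(\ell,1)\le\min(y,\ell)\le\max(y,1)\min(\ell,1).\tag{A.2}$$

This controls the law of an accepted mini-batch uniformly in the current intensity.

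### A.2 Proof of Theorem 1

For each unit $v$, the variable $v\cdot\psi(x,w_*)$ is centred and nondegenerate, so it is positive somewhere on the support of the data. By compactness there are support points $x^1,\dots,x^J$ and a fixed $\delta>0$ such that $\max_jv\cdot\psi(x^j,w_*)\ge3\delta$ for all $v$.

Put $\omega=\delta/(1+\sqrt2k)$. Choose neighbourhoods $O_j$ of $x^j$, and $b\in(0,1]$ with $K(1+k)b\le\delta$, such that

$$|\psi(x,w)-\psi(x^j,w_*)|\le\omega\quad\text{for } x\in O_j,\ w\in B':=\{|w-w_*|\le2b\}.$$

Take $b$ small enough that $\sup_{B'}|\psi(x,\cdot)|$ is integrable. By the strong law, for large $N$ a mini-batch lies entirely in a given $O_j$ with probability at least some constant $q>0$. Likewise $E[\tilde G]_+\le CN$ on $B'$.

Consider a proposal in $B'$ whose mini-batch lies in the $O_j$ that attains the maximum for $v$. Then $\tilde G\ge N(3\delta-\omega)-C$ and $c_t\le N\omega$, so for large $N$

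$$\tilde G-\sqrt2kc_t\ge\delta N .$$

Call a bounce satisfying this inequality *long*. By (2), it is followed by a time $b$ without proposals. Hence at most $T/b+1$ long bounces occur by time $T$.

Apply (A.2) with $y=[\tilde G]_+/N$ and $\ell=\lambda/N$. At every proposal in $B'$, the probability of a long bounce is at least $q\min(\delta,1)/(1+C)$ times the probability of a bounce. Summing over proposals, the expected number of bounces in $B'$ by time $T$ is at most $C(T/b+1)$.

Let $r\le b$. At most $T/b$ flights start outside $B'$ and reach the ball of radius $r$ by time $T$. Every flight spends at most $2r$ in this ball. Including the initial flight,

$$T\,\nu_T(|w-w_*|\le r)\le2r\,[\,1+T/b+C(T/b+1)\,].$$

This proves the theorem for $r\le b$. For $r>b$ it suffices to take $C\ge1/b$. ∎

## B Flights under a Constant Force

We now assume (3). Let $s_-$ and $s_+$ be the minimum and maximum of $s(v)$. We study the *floored sampler*, with intensity $\max(\gamma,\eta c_m)$ for $\eta\in[k^{-2},1]$. Theorem 4 uses $\eta=1$. The choice $\eta=k^{-2}$ will be compared with the original algorithm.

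### B.1 Frozen Flights

Divide gradients by $c$ and multiply time by $c$. A flight starts from a state $z=(v,y_1,s_1)$, where $y_1\le0$ and $s_1\in[s_-,s_+]$ describe the recycled list entry.

A *frozen flight* with force $\epsilon$, $|\epsilon|\le1$, ignores the slope and the change in position. It uses i.i.d. vectors $g_i\sim\mathcal N(\epsilon,\Sigma)$, which give list entries $y_{i+1}=v\cdot g_i$ and $s_{i+1}=s(v)$. Put

$$V_i=\Big(\sum_{l\le i}s_l^{-2}\Big)^{-1},\qquad h_i=V_i\sum_{l\le i}\frac{y_l}{s_l^2}+k\sqrt{s_i^2+V_i},\qquad \ell_i=\max(h_i,\eta s_i).$$

The $i$th proposal arrives after an exponential time of rate $\ell_i$, and is accepted with probability $\min(1,[v\cdot g_i]_+/\ell_i)$.

Let $m$ be the accepted index and $\tau$ the duration. The next state is $z'=(R_{g_m}v,-v\cdot g_m,s(v))$. Write $E_z^\epsilon$ for expectation, and define

$$Y=1+\tau+m+\max_{i\le m}|g_i|,\qquad S=\Sigma^{-1}\sum_{i\le m}g_i .$$

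By (A.2), given the past and acceptance at any intensity, the density of the accepted $g$ relative to $\mathcal N(\epsilon,\Sigma)$ lies between

$$\delta\min([v\cdot g]_+,1)\quad\text{and}\quad C\max([v\cdot g]_+,1).\tag{B.1}$$

**Lemma 1:** *Uniformly in $z$, $\epsilon$, $k$ and $\eta$:*

*(i) $P_z^\epsilon(Y>x)\le Ce^{-\delta\sqrt x/k}$.*

*(ii) If $F$ is a function of the flight with $|F|\le Y^2$, then*

$$|E_z^\epsilon F-E_z^0F-E_z^0[FS^T]\epsilon|\le Ck^C|\epsilon|^2.$$

*(iii) At $\epsilon=0$, the three-step kernel of the chain $z\mapsto z'$ dominates $\delta$ times a fixed probability measure.*

*Proof.* (i) We may assume $x\ge k^2$. The bounce intensity is $E\min([v\cdot g]_+,\ell_i)\ge\delta k^{-2}$, so $P(\tau>x)\le e^{-\delta x/k^2}$. Except with probability $Cxe^{-\delta x}$, all $g_i$ with $i\le x$ have norm at most $\sqrt x$. As long as the vectors drawn so far obey this bound, $\ell_i\le C\sqrt x$, and the next proposal is accepted with probability at least $\delta/\sqrt x$. Thus $P(m>x)\le Ce^{-\delta\sqrt x}$, and (i) follows.

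(ii) With $q=\epsilon^T\Sigma^{-1}\epsilon$, the likelihood ratio of force $a\epsilon$ to force $0$ is $\exp(a\,\epsilon\cdot S-a^2mq/2)$. For $0\le a\le1$, its second derivative in $a$ is bounded by $C|\epsilon|^2Y^4$ times the ratio itself. Apply Taylor's formula, and use (i) at force $a\epsilon$.

(iii) By (B.1), the direction $\hat g$ of the accepted gradient has density at least $\delta$ on $\{v\cdot\hat g\ge1/4\}$. The map $\hat g\mapsto R_{\hat g}v$ is a diffeomorphism with bounded Jacobian from this set onto $\{|v'-v|\ge1/2\}$. So $v'$ has density at least $\delta$ there. Two caps of radius $1/2$ leave a fixed fraction of the sphere uncovered. After two flights the velocity therefore has density at least $\delta$ everywhere. The state after the third flight is a function of that velocity and the accepted gradient, to which (B.1) applies again. ∎

Write $\langle\cdot\rangle$ for expectation over a zero-force flight started from the stationary law $\pi_k$ of this chain. The dynamics are invariant under $(v,g_i)\mapsto(-v,-g_i)$, so $\langle\tau v\rangle=0$. By Lemma 1, the sum over successive flights

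$$\chi_k(z)=\sum_{j\ge0}E_z^0[\tau_jv_j]$$

converges geometrically and satisfies $|\chi_k|\le Ck^2$. Define

$$M=\tau v+\chi_k(z')-\chi_k(z),\qquad A_k=\frac{\langle MM^T\rangle}{2\langle\tau\rangle},\qquad B_k=-\frac{\langle MS^T\rangle}{\langle\tau\rangle}.\tag{B.2}$$

By construction $E_z^0M=0$ for every $z$.

### B.2 Exact Flights

An *exact flight* bounces off $g$ with intensity $[v\cdot g]_+\,\mathcal N(\epsilon,\Sigma)(dg)$. Let $\Lambda_\epsilon(v)$ be its total rate, and set

$$\mathcal C_\epsilon f(v)=E\big[[v\cdot g]_+(f(R_gv)-f(v))\big].$$

The proof of Lemma 1(iii) applies to exact flights. The construction above then gives a bounded $\chi$ with $\mathcal C_0\chi=-v$, unique up to a constant.

The involution $(v,\xi)\mapsto(R_\xi v,-\xi)$ preserves the measure $[v\cdot\xi]_+\,dv\,\mathcal N(0,\Sigma)(d\xi)$. Hence $\mathcal C_0$ is self-adjoint in $L^2(dv)$, and the stationary velocity law at bounces is proportional to $\Lambda_0(v)\,dv$. Since $\Lambda_0=s/\sqrt{2\pi}$, the mean duration is $\sqrt{2\pi}/\bar s$. With $\Delta\chi=\chi(R_\xi v)-\chi(v)$, self-adjointness also gives

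$$D=\tfrac12\int E\big[[v\cdot\xi]_+\,\Delta\chi\,\Delta\chi^T\big]\,dv .$$

If $a^TDa=0$, then $a\cdot v=-\mathcal C_0(a\cdot\chi)=0$ almost everywhere. So $D\succ0$.

Given $v$, the variables $\tau$ and $\Delta\chi$ are independent, with $\operatorname{Var}\tau=\Lambda_0^{-2}$ and $E\Delta\chi=-v/\Lambda_0$. It follows that $E[MM^T]=E[\Delta\chi\,\Delta\chi^T]$. The exact counterpart of $A_k$ is therefore $D$.

For the drift, $E_z^\epsilon M=(v+\mathcal C_\epsilon\chi)/\Lambda_\epsilon$. This has bounded second derivatives in $\epsilon$, and its numerator vanishes at $\epsilon=0$. Substituting $v\mapsto R_gv$ gives

$$\int\mathcal C_\epsilon\chi\,dv=E\int\chi(v)\big([-v\cdot g]_+-[v\cdot g]_+\big)\,dv=-D\epsilon .$$

So the stationary mean of $-\partial_\epsilon E_z^\epsilon M|_{\epsilon=0}$, divided by the mean duration, is also $D$. By Lemma 1(ii), this is the exact counterpart of $B_k$.

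### B.3 Wide Bands

Call $z$ *good* if $|y_1|\le ks_-/4$. Let $m'$ count the proposals of a flight that have $h_i>1.3\,k\,s(v)$.

**Lemma 2:** *Uniformly in $\eta$:*

*(i) $P_z^\epsilon(z'\text{ is not good})\le Ce^{-\delta k^2}$ for every $z$. For good $z$, the quantities $E_z^0\tau$, $E_z^0|M|^2$ and $|E_z^0MS^T|$ are at most $C$.*

*(ii) $A_k,B_k=D+O(e^{-\delta k^2})$, and $\langle\tau\rangle\to\sqrt{2\pi}/\bar s$ as $k\to\infty$.*

*(iii) $\langle m\rangle/k\to\sqrt{2\pi}$ and $\langle m'\rangle/k\to0$.*

*Proof.* By Wald's identity and $Em\le Ck^2$, the probability that some proposal has $|v\cdot g_i|>ks_-/4$ is at most $Ce^{-\delta k^2}$. This proves the first claim.

Construct frozen and exact flights from one Poisson process of triples (time, $g$, height), with intensity Lebesgue $\otimes\,\mathcal N(\epsilon,\Sigma)\,\otimes$ Lebesgue. Frozen proposals are the points with height below the current $\ell_i$. They are accepted if the height is also below $v\cdot g$. The exact flight ends at the first point with height below $v\cdot g$.

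From a good state, outside the event of the first paragraph, all $\ell_i\ge3ks_-/4$. The value of $v\cdot g$ at the exact endpoint has Gaussian tails. The two flights therefore have the same duration and endpoint, except with probability $Ce^{-\delta k^2}$.

It follows that one exact step changes $\pi_k$ by $O(e^{-\delta k^2})$ in total variation. By uniform ergodicity, $\pi_k$ is that close to the exact stationary law.

From a good state, the $j$th terms in the series for $\chi_k$ and $\chi$ differ by at most $Ck^2\sqrt{(j+1)e^{-\delta k^2}}$. Both terms are also at most $Ck^2e^{-\delta j}$. Thus $\chi_k=\chi+O(e^{-\delta k^2})$ on good states. By the coupling and Cauchy–Schwarz, $E_z^\epsilon\tau$, $E_z^\epsilon M$ and $E_z^\epsilon MM^T$ are within $Ce^{-\delta k^2}$ of their exact values, for good $z$ and all $|\epsilon|\le1$.

Take difference quotients with step $e^{-\delta k^2/2}$ and use Lemma 1(ii). This gives the same estimate, with a smaller $\delta$, for the derivative $E_z^0MS^T$. States that are not good contribute $O(k^Ce^{-\delta k^2})$ to stationary means. With Section B.2, this proves (i) and (ii).

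For (iii), fix $\omega\in(0,0.3)$ and a good $z$. Call $i$ *atypical* if $|h_i/(ks(v))-1|>\omega$. The recycled entry and the term $V_i$ affect $h_i$ by $O(k/i)$. For $i$ beyond a constant depending on $\omega$, atypicality thus requires the mean of the $i-1$ fresh entries to exceed $\omega ks(v)/2$ in absolute value. This has probability at most $2e^{-(i-1)\omega^2k^2/8}$. So the expected number of atypical indices is at most a constant $C_\omega$, which also bounds $E_z^0m'$.

When $\ell_i\ge3ks_-/4$, the acceptance probability is at most $C/k$. Hence the flight ends at an atypical index with probability $o(1)$. At a typical index the acceptance probability is $(1+O(\omega)+o(1))/(\sqrt{2\pi}\,k)$. The expected sum of the acceptance probabilities over a flight is one, so

$$E_z^0m=\sqrt{2\pi}\,k\,(1+O(\omega)+o(1)).$$

Average over $\pi_k$ and let $\omega\to0$. ∎

## C Diffusion Limits

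### C.1 Actual Flights

Let $L=\log^6c$. Define $\tau$, $m$, $Y$ and $M$ for an actual flight of the floored sampler as above, with $g=\nabla\tilde U/c$. Call the flight *regular* if $Y\le L$. After a distance $t$, with $i$ entries in the list, (A.1) gives

$$|\gamma(t)/c-h_i|\le C\,\frac tc\,\Big(k+\sqrt i\,\max_{l\le i}|y_l|\Big).\tag{C.1}$$

**Lemma 3:** *Suppose a flight starts at $w$, with $|\nabla U(w)|\le c/2$ and $|y_1|\le L$. Given the past, it is irregular with negligible probability. It can be coupled to agree with the frozen flight of force $\nabla U(w)/c$, except with probability $\tilde O(c^{-2})$.*

*Proof.* While the flight so far has size at most $L$, the distance travelled is at most $L/c$. The right side of (C.1) is then $\tilde O(c^{-2})$. So is the change in the mean of $g$, because $\nabla^2U$ is bounded. The proof of Lemma 1(i) therefore applies with $x=L/4$, and gives a negligible bound since $k\le\log c$.

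Couple arrival times, Gaussian vectors and acceptance decisions in succession. Both intensities are at least $s_-/k^2$, so the acceptance probabilities differ by $\tilde O(c^{-2})$. The duration and the number of proposals are $\tilde O(1)$, which gives the claim. ∎

For the rest of Section C we assume that $\nabla U$ is bounded. This loses nothing. Changing $U$ outside a large ball does not affect the sampler before it leaves the ball, and the limiting equations have Lipschitz drift and do not explode.

Index flights by $j\le Jc^2$, for a fixed $J$. Flight $j$ starts at $(w_j,z_j)$, and $\mathcal F_j$ denotes its past. We discard an irregular flight by leaving $(w_j,z_j)$ unchanged and setting its duration, proposal count and $M_j$ to zero. This alters the run with negligible probability, and bounds all these quantities by $\tilde O(1)$.

For $|F|\le\tilde O(1)Y^2$, Lemmas 1 and 3 give

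$$E[F_j|\mathcal F_j]=E_{z_j}^0F+E_{z_j}^0[FS^T]\,\epsilon_j+\tilde O(|\epsilon_j|^2+c^{-2}),\qquad\epsilon_j=\nabla U(w_j)/c.\tag{C.2}$$

**Lemma 4:** *For such $F$ and any bounded Lipschitz $f$,*

$$\max_{j\le Jc^2}\Big|c^{-2}\sum_{i<j}f(w_i)\big(F_i-\langle F\rangle\big)\Big|\to0\quad\text{in probability.}$$

*Proof.* Split the flights into blocks of $\lfloor\sqrt c\rfloor$. By Lemma 3, and Lemma 1(ii) applied to indicators, a block can be coupled to the zero-force chain with failure probability $\tilde O(c^{-1/2})$. For that chain the centred block sum has $L^2$ norm $\tilde O(c^{1/4})$, by Lemma 1(i) and (iii). Within a block, $f(w_i)$ varies by $\tilde O(c^{-1/2})$.

Each block therefore contributes $\tilde O(c^{1/4})$ in $L^1$, and there are $O(c^{3/2})$ blocks. An incomplete block contributes at most $\tilde O(c^{1/2})$. The total is $o(c^2)$. ∎

### C.2 The Limits in Theorem 4

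We use the following case of the limit theorem for adapted triangular arrays (Jacod & Shiryaev, 2003, Chapter VIII, §2).

*Let $\Delta_j$ be martingale differences, and let $I_j\in\{0,1\}$ be $\mathcal F_{j+1}$-measurable. Suppose $|\Delta_j|$ and $E[I_j|\mathcal F_j]$ are bounded by constants tending to zero. Suppose also that, for every $t$, in probability,*

$$\sum_{j<c^2t}E[\Delta_j\Delta_j^T|\mathcal F_j]\to tA,\qquad\sum_{j<c^2t}E[I_j|\mathcal F_j]\to t\rho,$$

*with $A$ and $\rho$ deterministic. Then the partial sums converge jointly to a Brownian motion with covariance $A$ and an independent Poisson process of rate $\rho$.*

Let either $k$ and $\eta$ be fixed, or $k\to\infty$. Put $X_j=w_j+\chi_k(z_j)/c$. Then $X_j-w_j=\tilde O(1/c)$ and $X_{j+1}-X_j=M_j/c$. Set $\Delta_j=(M_j-E[M_j|\mathcal F_j])/c$.

Since $E_z^0M=0$, (C.2) and Lemma 4 give, uniformly in $j\le Jc^2$,

$$X_j=w_0-\frac{\langle\tau\rangle}{c^2}\sum_{i<j}B_k\nabla U(X_i)+\sum_{i<j}\Delta_i+o_P(1),$$

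$$\sum_{i<j}E[\Delta_i\Delta_i^T|\mathcal F_i]=2\langle\tau\rangle A_k\frac j{c^2}+o_P(1),\qquad \frac1{c^2}\sum_{i<j}\tau_i=\langle\tau\rangle\frac j{c^2}+o_P(1).$$

The martingale converges by the quoted theorem. By Gronwall's inequality, the solution of the first equation depends continuously on the martingale path and on the error term. The last expression is the elapsed time of the sampler divided by $c$, so the limiting time change is linear. Between bounces the particle moves by $\tilde O(1/c)$.

Together with Lemma 2(ii), this proves the path limits in Theorem 4, for every admissible $\eta$. The moment statement is proved in Section D.2.

### C.3 When the Bound Is Low

Let $\zeta_i=v\cdot\xi/s(v)$ be the standardized noise at the $i$th proposal of the whole run. The velocity is known before $\xi$ is drawn, so the $\zeta_i$ are i.i.d. standard normal. We extend the sequence independently if the run makes only finitely many proposals, and put $\zeta_0=0$.

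Let $\kappa=s_-^2/s_+^2$, and fix $\delta_0\in(0,1/20]$ with $(1-\delta_0)^2(1+\kappa/2)>1$. Let $\mathcal E_i$ be the event that, for some $m\ge2$,

$$\zeta_i^2+\frac{(\zeta_{i+1}+\dots+\zeta_{i+m-1})^2}{m-1}>(1-\delta_0)^2k^2(m+\kappa).\tag{C.3}$$

**Lemma 5:** *We have $P(\mathcal E_i)\le Ce^{-(1+\delta)k^2}$. Suppose a flight starts at proposal $i$, that $\mathcal E_i$ fails, and that $|\nabla U|\le c\epsilon_0$ along the flight. Then $h_m\ge\delta_0ks_--\epsilon_0$ for every list length $m\ge2$.*

*Proof.* The left side of (C.3) has tail at most that of a $\chi^2_2$ variable, namely $e^{-x/2}$. Summing over $m$ gives the probability bound.

By Cauchy–Schwarz, the noise contribution to the weighted mean in $h_m$ is at most $\sqrt{V_m}$ times the square root of the left side of (C.3). Moreover,

$$s(v)^2+V_m=V_m\big(m+s(v)^2/s_1^2\big)\ge V_m(m+\kappa).$$

So the noise cancels at most a fraction $1-\delta_0$ of the term $k\sqrt{s(v)^2+V_m}$. ∎

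### C.4 Proof of Theorem 2 for Bounded $\theta$

Let $\theta\to\theta_0\in[0,\infty)$, so that $k\to\infty$. Run the floored sampler with $\eta=k^{-2}$.

Let $I_j$ indicate that flight $j$ is regular and contains a proposal with $\zeta>\sqrt2k$. Two such proposals in one flight have probability $\tilde O(c^{-4})$. Wald's identity therefore gives

$$E[I_j|\mathcal F_j]=\bar\Phi(\sqrt2k)\,E[m_j|\mathcal F_j]+\tilde O(c^{-4}).$$

Now $c^2\bar\Phi(\sqrt2k)\sim\theta/(2\sqrt\pi k)$, and $\langle m\rangle/\langle\tau\rangle\sim k\bar s$ by Lemma 2. Apply Lemma 4 and the argument of Section C.2. The path and the count of such flights converge jointly to $W$ and an independent Poisson process of rate $\bar s\theta_0/(2\sqrt\pi)$.

It remains to compare with the original algorithm. Take any $a\to0$ with $a\ge k^{-1/2}$. With probability tending to one, the first $Jc^2$ flights are regular and use at most $Ckc^2$ proposals. With probability tending to one, none of these proposals has any of the following properties.

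1. The event $\mathcal E_i$ holds. The union bound is $Ck\theta e^{-\delta k^2}$.
2. $|\zeta_i-\sqrt2k|\le a/k$. The union bound is $C\theta a$.
3. $\zeta_i>\sqrt2k$ while the current $h$ exceeds $1.3\,k\,s(v)$. By Lemmas 2 and 4, only $o_P(kc^2)$ proposals have so large an $h$. They are identified before $\zeta_i$ is drawn, so the conditional probabilities sum to $o_P(1)$.

Work on this event. A bounce with $\zeta_i<\sqrt2k-a/k$ is not blind, and it leaves $h_1\ge s_1a/k-O(1/c)$. By (C.1), the curve $\gamma$ then lies above the floor until the next proposal. By Lemma 5 it stays above the floor for the rest of the flight.

A proposal with $\zeta_i>\sqrt2k+a/k$ has $\tilde G>\lambda$. It is therefore accepted, and the bounce is blind. So the floored and original samplers coincide up to the first blind bounce, which ends the first flight with $I_j=1$. This proves the convergence in (b) and the "if" part of (a).

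At that bounce, $\tilde G-\sqrt2kc_1\ge ac_1/(2k)$. By (2),

$$\gamma(t)\le-\frac{ac_1}{2k}+Kt+\frac{kK^2t^2}{2\sqrt2\,c_1}\le0\qquad\text{for } t\le\delta ac/k.\tag{C.4}$$

Since $a$ may tend to zero arbitrarily slowly, this gives the claim about the flight length. ∎

## D Time Averages

### D.1 Time Spent near the Target

We return to the original potential and to the sampler without a floor.

**Lemma 6:** *Let $k^2\le4\log c$, and fix $r>0$. For all large $c$ and all $T\ge c$,*

$$\nu_T(|w|\le r)\le C\,\frac k\theta\,\nu_{2T}\big(|w|\ge\delta c/k\big)+Cc^{-1/2},\tag{D.1}$$

$$P\Big(\sup_{t\le2c}|w_t|\le r\Big)\le e^{-\delta\theta}+Cc^{-1/2}.\tag{D.2}$$

*The constant $\delta$ does not depend on $r$.*

*Proof.* Let $B=\{|w|\le r\}$ and $B'=\{|w|\le2\sqrt c\}$. Within distance $\sqrt c$ of $B'$ we have $|\nabla U|/c\le Cc^{-1/2}$.

*Launches.* Call a bounce in $B'$ a *launch* if $\tilde G\ge(\sqrt2k+1/k)c_t$. As in (C.4), a launch is followed by a stretch of length $b=\delta c/k\le c$ without proposals.

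Let $H$ be the expected number of launches by time $T$. The stretches are disjoint and end before time $2T$. Their second halves lie in $\{|w|\ge b/4\}$. Therefore

$$H\le\frac{4T}b\,\nu_{2T}(|w|\ge b/4)\le\frac{CkT}c.\tag{D.3}$$

At a proposal in $B'$, the launch inequality has probability at least

$$q=\bar\Phi(\sqrt2k+2/k)\ge\delta e^{-k^2}/k.$$

*High intensity.* Put $\delta_1=\delta_0s_-/2$. While $w\in B$ and $\lambda\ge\delta_1kc$, launches occur at rate at least $q\min(\lambda,kcs_-)\ge\delta\theta/c$. The expected time spent in this way before $T$ is thus at most $CHc/\theta$.

*Low intensity.* We claim that the expected time before $T$ with $w\in B$ and $\lambda<\delta_1kc$ is at most $CTc^{-1/2}$.

Each flight spends at most $2r$ in $B$. This handles the initial flight, and the at most $T/\sqrt c$ flights that reach length $\sqrt c$ by time $T$. Any other contributing flight starts with a bounce in $B'$. It is also *low*, meaning that $\lambda<\delta_1kc$ at some point in its first $\sqrt c$ time units.

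Condition on the past and on a bounce in $B'$ at proposal $i$. By (B.1), the density of $\zeta_i$ is at most $C(1+|\zeta|)$ times the normal density. The later $\zeta$'s remain independent standard normals.

The bound on the number of proposals in Lemma 1(i) uses only an upper bound on the intensity. Together with (C.1), it shows that, except with negligible probability, the list has at most $L$ entries of size at most $L$ during the first $\sqrt c$ time units. On that event, $\gamma/c=h+\tilde O(c^{-1/2})$ throughout this period.

By Lemma 5, the flight can then be low only if $\mathcal E_i$ holds or $\zeta_i>(1-\delta_0)\sqrt2k$. Splitting at $|\zeta_i|=2k$, the conditional probability of a low flight is at most

$$Cke^{-(1-\delta_0)^2k^2}\le Cke^{-0.9k^2}.$$

By the lower bound in (B.1), the expected number of bounces in $B'$ by time $T$ is at most $CH/q$. The expected number of low flights is consequently at most

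$$CHk^2e^{0.1k^2}\le Ck^3c^{0.4}\,T/c\le CTc^{-1/2}.$$

This proves the claim. Adding the high-intensity time and using (D.3) gives (D.1).

For (D.2), take $T=c$. A path that stays in $B$ until time $2c$ has no launch before time $c$. By Markov's inequality, its low-intensity time exceeds $c/2$ with probability at most $Cc^{-1/2}$. Otherwise its integrated launch rate is at least $\delta\theta$. A point process accumulates an integrated rate $x$ before its first point with probability at most $e^{-x}$. ∎

**End of the proof of Theorem 2.** Suppose $\theta\ge\theta_0>0$ along a subsequence. Then $k^2\le4\log c$ eventually, and (D.2) shows that $\sup_{t\le2}|w_{ct}|$ is not tight. This is the "only if" part of (a). ∎

**Proof of Theorem 3(a) and (b).** If $\alpha<1$, then $k/\theta\to0$, and (a) follows from (D.1).

Let $\alpha<2$, and suppose that $\int|w|^2d\nu_{2T}$ stays bounded along a sequence with $T\ge c$. Since $\nu_T\le2\nu_{2T}$, there is an $r$ with $\nu_T(|w|\le r)\ge1/2$. By Markov's inequality, the right side of (D.1) is at most $Ck^3e^{k^2}/c^4+o(1)$. This tends to zero, a contradiction. ∎

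### D.2 Convergence of Second Moments

Let $\mathcal Q=t_0^{-1}\int_0^{t_0}|w_{ct}|^2dt$. Unit speed gives $\mathcal Q\le Cc^2$ on every path.

**Lemma 7:** *For the floored sampler, there is an event $\Omega_c$ of probability $1-o(c^{-2})$ with $E[\mathcal Q^2;\Omega_c]\le C$.*

*Proof.* Use the chain of Section C.1 with the original $U$, stopped when $|w_j|>c^{1/4}$. Before stopping, $|\epsilon_j|\le C(1+|w_j|)/c\le Cc^{-3/4}$, so Lemma 3 and (C.2) apply. With Lemma 2(i), they give

$$|E[M_j|\mathcal F_j]|\le a_j\frac{1+|w_j|}c,\qquad E[\,|M_j|^2+\tau_j\,|\mathcal F_j]\le a_j .$$

Here $a_j=C+Ck^C\mathbf 1\{z_j\text{ is not good}\}$. We have $a_0\le C$ and $E[a_j|\mathcal F_{j-1}]\le C$.

Let $\Psi_j=(1+|X_j|^2)^5$. The increments of $X_j$ are $\tilde O(1/c)$, so $\Psi_j\le C\Psi_{j-1}$. Taylor's formula gives

$$E\Psi_{j+1}-E\Psi_j\le Cc^{-2}E[a_j\Psi_j]\le Cc^{-2}E\Psi_{j-1}.$$

Hence $E\Psi_j\le C$ for $j\le Jc^2$. By Markov's inequality, the chain is stopped with probability $O(c^{-5/2})$.

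Before stopping, the rescaled bounce intensity is at most $C$. For $J$ large, a Poisson tail bound shows that $Jc^2$ unstopped flights fail to cover time $ct_0$ with negligible probability.

Let $\Omega_c$ be the event that these flights are regular, are not stopped, and cover that time. On $\Omega_c$, Jensen's inequality gives $\mathcal Q^2\le Cc^{-2}\sum_j\tau_j\Psi_j$. The mean of the right side is at most $Cc^{-2}\sum_jE[a_j\Psi_j]\le C$. ∎

The complement of $\Omega_c$ contributes $o(1)$ to $E\mathcal Q$, and on $\Omega_c$ we have uniform integrability. With Section C.2, this proves (5) for the floored sampler and completes Theorem 4.

**Proof of Theorem 3(c).** Take $\eta=k^{-2}$. On $\Omega_c$, by Lemma 5 and (C.1), the floor can be active only if $\mathcal E_i$ holds or $\zeta_i>\sqrt2k-1/k$ for some $i\le JLc^2$. This has probability $\tilde O(c^2e^{-k^2})$, which is $o(c^{-2})$ when $\alpha>2$. Since $\mathcal Q\le Cc^2$, the original and floored samplers have the same limit of $E\mathcal Q$. ∎

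## E Proof of Proposition 1

Here the true directional derivative $G(t)$ is linear with slope one. So

$$\gamma(t)=G(t)+c\,\bar e+ck\sqrt{1+1/m},$$

where $\bar e$ is the mean of the $m$ standardized residuals in the list.

The recycled entry equals $v'\cdot\nabla\tilde U$, where $v'$ is the reflected velocity. Its residual is therefore $v'\cdot\xi\ge-|\xi|$. The initial entry has residual zero, and we assign it an independent Gaussian vector $\xi_0$. A violation at proposal $i$ thus implies, for some $m\le i$,

$$\zeta_i+q_m>k\sqrt{1+1/m},\qquad q_m=\frac{|\xi_{i-m}|-\zeta_{i-m+1}-\dots-\zeta_{i-1}}m .$$

The variable $q_m$ is an $m^{-1/2}$-Lipschitz function of independent standard normals, with mean at most $\sqrt d/m$. We may assume $k\ge\sqrt d$. By Gaussian concentration, each $m\le k^2$ contributes probability at most $e^{-(k-\sqrt d)^2/2}$.

For $m>k^2$, a violation requires $\zeta_i>k-1$ or $q_m>1$. These events together have probability at most

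$$e^{-(k-1)^2/2}+\sum_{m>k^2}e^{\sqrt d-m/2}.$$

The total is at most $e^{-k^2/2+Ck}$. ∎

## References

Agrawal, S., Bierkens, J., and Roberts, G. O. Large sample scaling analysis of the Zig-Zag algorithm for Bayesian inference. arXiv:2411.14983, 2024.

Bertazzi, A., Bierkens, J., and Dobson, P. Approximations of piecewise deterministic Markov processes and their convergence properties. *Stochastic Processes and their Applications*, 154, 2022.

Bierkens, J. Scaling results for piecewise deterministic Monte Carlo: a survey. arXiv:2607.22449, 2026.

Bierkens, J., Fearnhead, P., and Roberts, G. O. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 47, 2019.

Bouchard-Côté, A., Vollmer, S. J., and Doucet, A. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *Journal of the American Statistical Association*, 113, 2018.

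Chen, F., Chewi, S., Daskalakis, C., and Rakhlin, A. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

Fearnhead, P., Grazzi, S., Nemeth, C., and Roberts, G. O. Stochastic gradient piecewise deterministic Monte Carlo samplers. arXiv:2406.19051, 2024.

Goan, E., Perrin, D., Mengersen, K., and Fookes, C. Piecewise deterministic Markov processes for Bayesian neural networks. *UAI*, 2023.

Huggins, J. H. and Zou, J. Quantifying the accuracy of approximate diffusions and Markov chains. *AISTATS*, 2017.

Jacod, J. and Shiryaev, A. N. *Limit Theorems for Stochastic Processes*. Springer, 2nd edition, 2003.

Lai, T. L. and Robbins, H. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

Lebowitz, J. L. and Rost, H. The Einstein relation for the displacement of a test particle in a random environment. *Stochastic Processes and their Applications*, 54, 1994.

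Pakman, A., Gilboa, D., Carlson, D., and Paninski, L. Stochastic Bouncy Particle Sampler. *ICML*, 2017. arXiv:1609.00770.

Papanicolaou, G. C., Stroock, D., and Varadhan, S. R. S. Martingale approach to some limit theorems. *Papers from the Duke Turbulence Conference*, 1977.

Peters, E. A. J. F. and de With, G. Rejection-free Monte Carlo sampling for general potentials. *Physical Review E*, 85, 2012.

Riccius, L., Rocha, I. B. C. M., Bierkens, J., Kekkonen, H., and van der Meer, F. P. Piecewise deterministic Markov processes for Bayesian inference of PDE coefficients. arXiv:2602.05559, 2026.
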